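# The extinction time of a Hawkes cluster and the shortest burn-in, for an arbitrary delay density

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary linear Hawkes process can be simulated approximately by discarding the ancestors born before a time $-a$. We ask how large $a$ really has to be if the discarded families are to reach the present with probability at most $\delta$. We treat fertility rates $h(t,z)=z\,g(t)$ with branching ratio at most one, and assume nothing about the probability density $g$.

We give a formula, built from Malthusian parameters of truncated kernels, that determines every quantile of the extinction time of a family within a factor $2$ in probability and a factor $C$ in time. The constant $C$ depends only on the law of the marks. It is at most $15$ without marks, and at most $19$ for the Pareto marks of the ETAS model. The formula yields a burn-in that suffices for error $\delta$ and is at most $C$ times the shortest one for error $\delta/(2C)$. We also determine the mean extinction time within a factor $4$, for every mark law. For Omori delays with finite mean and marks with finite variance, we find the order of the shortest burn-in for small errors, uniformly up to criticality.

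## 1 The problem

Consider the linear marked Hawkes process $N$ with stochastic intensity
$$\lambda(t)=\nu+\sum_{T_n<t}Z_n\,g(t-T_n),\qquad \nu>0 .$$
We use its branching description [11]. Ancestors arrive according to a Poisson process of rate $\nu$ on $\mathbb R$. An individual with mark $Z$ has a Poisson number of children, with mean $Z$, born after independent delays with density $g$. The *extinction time* $T_E$ of a family is the time from the arrival of its ancestor to its last birth. It is $0$ if the ancestor is childless.

Our standing assumptions are the following.

**H1** The function $g$ is a probability density on $(0,\infty)$. We write $X$ for a random variable with this density, and $\overline G(t)=\mathbb P(X>t)$.

**H2** The marks are iid copies of a variable $Z\ge0$, and the branching ratio $\bar h=\mathbb E[Z]$ lies in $(0,1]$.

Families are then almost surely finite. The unmarked process with fertility rate $h=\bar h g$ is the case $Z\equiv\bar h$. In the ETAS model of seismology [16], both $X$ and $Z$ have Pareto laws.

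Let $A_a$ be the event that no ancestor born before $-a$ has a descendant in $[0,\infty)$. For $\bar h<1$, this is the event that the stationary process agrees on $[0,\infty)$ with the approximate sample $N_a$, obtained by deleting these ancestors and their families. The shortest admissible burn-in is
$$a^*(\delta)=\inf\{a\ge0:\ \mathbb P(A_a)\ge1-\delta\},\qquad 0<\delta<1 .$$
Optimality will always refer to this criterion. We do not study the total variation distance, for which $\mathbb P(A_a^c)$ is only an upper bound.

The paper [1] bounds $a^*(\delta)$ from above when $X$ is subexponential with finite mean. Its bound goes through Kesten's lemma and diverges as $\bar h\uparrow1$. This raises the question of how much of the divergence, and of the hypothesis, belongs to the problem itself. *Can $a^*(\delta)$ be determined up to constants that depend neither on $g$ nor on the distance to criticality?* By Lemma 1 below, this is a question about the law of $T_E$.

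Previous results on that law are of three kinds.

* **Upper bounds under tail conditions.** In the unmarked subcritical case, $\int e^{\beta t}h(t)\,dt\le1$ implies $\mathbb P(T_E>t)\le e^{-\beta t}$ ([15]; see [10, Theorem 4.2]). Subexponential kernels are treated in [1, 4]. Tail estimates for multitype clusters are in [14].
* **Computations for a given kernel.** A numerical iteration is given in [15]. Daw and Goel [8] find $\mathbb E[T_E]$ for the exponential kernel.
* **Asymptotics under regularity conditions.** An independent sum $X+T_E$ is the extinction time of a Bellman–Harris process. See [3, 7] for the subcritical case and [18, 19] for the critical case. Tail exponents for the critical ETAS model are obtained by scaling arguments in [17].

We know of no two-sided estimate of the quantiles of $T_E$ that is uniform in the delay law and up to criticality. To describe ours, put
$$f(y)=1-\mathbb E[e^{-yZ}],\qquad \kappa(y)=\frac{y}{f(y)}-1,\qquad \pi(y)=\frac{y-f(y)}{1-f(y)} .\tag{1}$$
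For $b>0$ and $z\in(0,1]$, let $\beta_b(z)>0$ be the root of
$$\frac{f(z)}{z}\ \mathbb E\big[e^{\beta\,(X\wedge b)}\big]=1 .\tag{2}$$
This is the Malthusian equation, with delays truncated at $b$ and with $\bar h$ replaced by $f(z)/z$. It has a root however heavy the tail of $X$ is. For $y\in(0,1)$, define
$$b(y)=\min\{t\ge0:\overline G(t)\le\pi(y)\},\qquad \Theta(y)=b(y)+4\int_y^1\frac{dz}{z\,\beta_{b(y)}(z)} .\tag{3}$$
Finally, let
$$\chi=\sup_{0<y\le1}\frac{f(y)}{y f'(y)},\qquad C=1+8\chi .\tag{4}$$

Our main result, Proposition 6, states that under H1 and H2
$$\mathbb P\big(T_E>\Theta(y)\big)\le 2f(y),\qquad \mathbb P\big(T_E>\Theta(y)/C\big)\ge f(y).$$
Since $\mathbb P(T_E>0)=f(1)$, this covers the whole distribution. Section 2 treats bounded delays. Section 3 removes the bound and draws the consequences for the burn-in. Section 4 evaluates (3) for the Omori law.

Several ingredients have precedents. Comparison through the integral equation for $T_E$ is used in [15]. Truncated Lundberg exponents [6, 9] and level-dependent ones [2] come from ruin theory. The form of the conclusion is modelled on the estimates of Latała [13] and of Hitczenko and Montgomery-Smith [12] for sums of independent variables. The main new step is the upper bound in Proposition 5. It shows that the exponents (2) control the nonlinear equation even when a single delay crosses many levels.

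## 2 The approximate sample; bounded delays

**Lemma 1** ([1, Lemma 2]). *For $a\ge0$, $\ \mathbb P(A_a)=\exp\{-\nu\,\mathbb E[(T_E-a)^+]\}$.*

*Proof.* The number of ancestors born before $-a$ whose family reaches $[0,\infty)$ is Poisson, with possibly infinite mean $\nu\int_a^\infty\mathbb P(T_E\ge s)\,ds$. ∎

The function $f$ is increasing and concave, with $f(0)=0$, $f'\le1$ and $0<f(y)<y$ for $y>0$. Jensen's inequality gives $f(1)\le1-e^{-1}$.

**Lemma 2.** *The function $\kappa$ is positive, continuous and increasing, and*
$$\kappa(\lambda y)\le\lambda^2\kappa(y)\qquad(\lambda\ge1).\tag{5}$$
*The function $\pi$ is an increasing bijection of $[0,1]$, and $1+\kappa/\pi=1/f$.*

*Proof.* The function
$$\rho(y)=\frac{f(y)}{y}=\int_0^\infty e^{-yz}\,\mathbb P(Z>z)\,dz$$
is decreasing and convex, with values in $(0,1)$. Thus $1-\rho$ is concave and nonnegative, so $1-\rho(\lambda y)\le\lambda(1-\rho(y))$. Also $\rho(\lambda y)\ge\rho(y)/\lambda$, because $f$ increases. Since $\kappa=(1-\rho)/\rho$, the claims about $\kappa$ follow.

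Next, $\pi(0)=0$ and $\pi(1)=1$. The logarithmic derivative of $1-\pi=(1-y)/(1-f)$ is $f'/(1-f)-1/(1-y)$, which is negative on $(0,1)$. The last identity is immediate from (1). ∎

It is convenient to allow other delays on the same family tree. For a random variable $Y\ge0$, possibly with atoms, let $T_Y$ be the extinction time when the delays are iid copies of $Y$. Put $q(t)=\mathbb P(T_Y>t)$. Conditioning on the first generation gives the equation of Hawkes and Oakes,
$$q(t)=f\big(\mathbb E[q(t-Y)]\big)\quad(t\ge0),\qquad q(t)=1\quad(t<0).\tag{6}$$

**Lemma 3** (Comparison). *Let $\phi:\mathbb R\to[0,1]$ be measurable.*

*(a) If $\phi(t)\le f(\mathbb E[\phi(t-Y)])$ for all $t\ge0$, then $\phi\le q$.*

*(b) If $\phi(t)\ge f(\mathbb E[\phi(t-Y)])$ for all $t\ge0$, and $\phi=1$ on $(-\infty,0)$, then $\phi\ge q$.*

*Proof.* In case (a), let $d=\sup(\phi-q)^+$. For $t<0$ we have $\phi(t)\le q(t)$. For $t\ge0$, monotonicity and subadditivity of $f$ give $\phi(t)-q(t)\le f(d)$. Hence $d\le f(d)$, which forces $d=0$. In case (b), exchange $\phi$ and $q$. ∎

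Let $D$ be the longest delay in the original family, with $D=0$ if there is no birth.

**Lemma 4** (Longest delay). *We have $\mathbb P(D>t)=f\big(\pi^{-1}(\overline G(t))\big)$. In particular,*
$$\mathbb P\big(D>b(y)\big)=f(y)\quad(0<y<1),\qquad \mathbb E[D]=\int_0^1b(y)f'(y)\,dy .$$

*Proof.* Let $u=\mathbb P(D>t)$. A given child of the ancestor has a delay exceeding $t$, or a descendant with such a delay, with probability $x=\overline G(t)+(1-\overline G(t))u$. Hence $u=f(x)$, and solving for $\overline G(t)$ gives $\overline G(t)=\pi(x)$.

By continuity, $\overline G(b(y))=\pi(y)$. Moreover, $\mathbb P(D>t)>f(y)$ if and only if $t<b(y)$, and Fubini's theorem gives the mean. ∎

**Proposition 5** (Extinction time, bounded delays). *Let $0\le Y\le b$, with $\mathbb P(Y>0)>0$. For $z,y\in(0,1]$, define $\beta(z)>0$ and $J(y)$ by*
$$\mathbb E[e^{\beta(z)Y}]=\frac z{f(z)},\qquad J(y)=\int_y^1\frac{dz}{z\,\beta(z)} .$$
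*Then*
$$\mathbb P\big(T_Y>b+4J(y)\big)\ \le\ f(y)\ \le\ \mathbb P\big(T_Y>J(y)/\chi-b\big).\tag{7}$$

*Proof.* The function $m(\lambda)=\mathbb E[e^{\lambda Y}]-1$ is a convex increasing bijection of $[0,\infty)$, and $\beta=m^{-1}\circ\kappa$. So $\beta$ is continuous and increasing, and $J$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. Let $w$ be its inverse, extended by $w=1$ on $(-\infty,0)$. On $(0,\infty)$ we have $-(\log w)'=\beta(w)$.

*Lower bound.* Take $\phi(t)=f\big(w(\chi(t+b))\big)$. For $t>-b$, with $w$ evaluated at $\chi(t+b)$,
$$-(\log\phi)'(t)=\chi\,\frac{wf'(w)}{f(w)}\,\beta(w)\ \ge\ \beta(w).$$
Fix $t\ge0$ and let $z=w(\chi(t+b))$. On the interval $(t-b,t)$ the right side is at least $\beta(z)$. Hence $\phi(t-Y)\ge f(z)e^{\beta(z)Y}$, and so $\mathbb E[\phi(t-Y)]\ge z$. Lemma 3(a) gives $q\ge\phi$. Evaluating at $J(y)/\chi-b$ proves the second inequality in (7).

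*Upper bound.* Take $\phi(t)=f\big(w((t-b)/4)\big)$ for $t\ge0$, and $\phi(t)=1$ for $t<0$. It suffices to check the hypothesis of Lemma 3(b). This is trivial for $0\le t\le b$, where $\phi(t)=f(1)$.

Fix $t>b$, and put
$$z=w\Big(\frac{t-b}4\Big),\qquad \beta_0=\beta(z),\qquad\kappa_0=\kappa(z),\qquad s(x)=\log\Big[\frac1z\,w\Big(\frac{t-b-x}4\Big)\Big]\quad(x\ge0).$$
By concavity, $\phi(t-Y)=f(ze^{s(Y)})\le f(z)e^{s(Y)}$. Since $f(z)(1+\kappa_0)=z$, it is enough to prove that
$$\mathbb E\big[e^{s(Y)}-1\big]\le\kappa_0 .\tag{8}$$
The function $s$ is nondecreasing and Lipschitz, with $s(0)=0$. By the equation for $w$ and by (5),
$$s'\le\tfrac14\,\beta(ze^{s})\ \text{ a.e.},\qquad m\big(\beta(ze^{s})\big)\le e^{2s}\kappa_0 .\tag{9}$$
We use (9) in two different ways.

*Short delays.* By convexity, $m(e^{2s}\beta_0)\ge e^{2s}\kappa_0$. So (9) gives $s'\le\frac14\beta_0e^{2s}$, and therefore $e^{-2s(x)}\ge1-\beta_0x/2$. The function $(1-v/2)^{-1/2}$ has positive Taylor coefficients, and $\sqrt2-\frac54<\frac16$. Hence, for $v=\beta_0x\le1$,
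$$e^{s(x)}-1\le\frac v4+\Big(\sqrt2-\frac54\Big)v^2\le\frac{e^v-1}3 .$$
It follows that
$$\mathbb E\big[e^{s(Y)}-1;\ \beta_0Y\le1\big]\le\kappa_0/3 .\tag{10}$$

*Long delays.* Let $S(x)=\mathbb P(Y\ge x)$. Fix $x>0$ with $S(x)>0$, and put $L=\log(1+\kappa_0/S(x))$. Since $m(\lambda)\ge S(x)(e^{\lambda x}-1)$, the second part of (9) gives
$$x\,\beta(ze^s)\le\log\big(1+e^{2s}\kappa_0/S(x)\big)\le 2s+L .$$
Thus $(2s+L)'\le(2s+L)/(2x)$ almost everywhere on $[0,x]$. Integrating,
$$s(x)\le\tfrac12(\sqrt e-1)L\le L/3 .$$

Put $p_0=\kappa_0/(e-1)$. On the event $\{\beta_0Y>1\}$, Markov's inequality gives $S(Y)\le\mathbb P(\beta_0Y>1)\le p_0$. We also have $\mathbb P(S(Y)\le v)\le v$ for all $v\ge0$, and the function
$$v\mapsto\big[(1+\kappa_0/v)^{1/3}-1\big]\mathbf 1_{\{v\le p_0\}}$$
is nonnegative and nonincreasing. Finally, $v+\kappa_0\le ep_0$ for $v\le p_0$. Together these facts give
$$\mathbb E\big[e^{s(Y)}-1;\ \beta_0Y>1\big]\le\int_0^{p_0}\Big[\Big(\frac{ep_0}v\Big)^{1/3}-1\Big]dv=\frac{\frac32e^{1/3}-1}{e-1}\,\kappa_0<0.64\,\kappa_0 .\tag{11}$$
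Adding (10) and (11) proves (8). ∎

## 3 Towards optimal bounds

We now truncate the delays at the quantile of $D$ given by Lemma 4. Since $T_E\ge D$, this choice also absorbs the terms $\pm b$ in (7). Write
$$\tau(u)=\min\{t\ge0:\ \mathbb P(T_E>t)\le u\},\qquad u>0 .$$

**Proposition 6** (Extinction time, arbitrary delays). *Under H1 and H2, for every $y\in(0,1)$,*
$$\mathbb P\big(T_E>\Theta(y)\big)\le2f(y),\qquad\mathbb P\big(T_E>\Theta(y)/C\big)\ge f(y).\tag{12}$$
*Consequently,*
$$\tau(2f(y))\le\Theta(y),\qquad\text{and}\qquad\Theta(y)\le C\,\tau(u)\ \text{ for all }u<f(y).\tag{13}$$

*Proof.* Let $b=b(y)$, which is positive. Replace each delay in the family by its minimum with $b$. The new extinction time is $T_Y$ with $Y=X\wedge b$. In the notation of Proposition 5, $\Theta(y)=b+4J(y)$.

On $\{D\le b\}$ we have $T_E=T_Y$. Lemma 4 and (7) then give the first inequality in (12).

For the second, let $M=\max\{b,\ J(y)/\chi-b\}$. Since $T_E\ge\max\{D,T_Y\}$, the same two results give $\mathbb P(T_E>M)\ge f(y)$. Now $b\le M$ and $J(y)\le2\chi M$, so $\Theta(y)\le CM$. ∎

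**Lemma 7** (The constant). *Always $\chi\le\bar h/\mathbb E[Ze^{-Z}]<\infty$. In the unmarked case, $C\le15$. If $\mathbb P(Z>z)=(z/z_0)^{-\gamma}$ for $z\ge z_0$, with any $\gamma>1$ and $\bar h\le1$, then $C\le19$.*

*Proof.* Concavity gives $\chi\le f'(0)/f'(1)$, which is the first claim. Without marks, the ratio in (4) equals $(e^{\bar hy}-1)/(\bar hy)\le e-1$.

For Pareto marks, let $s=yz_0$. The condition $\bar h\le1$ gives $s\le1-1/\gamma$, so $s/\gamma\le1/4$. We have $f(y)=1-e^{-s}+R$ and $yf'(y)=\gamma R$, where
$$R=\int_s^\infty e^{-v}(s/v)^\gamma\,dv\ \ge\ \int_s^\infty e^{-v-\gamma(v-s)/s}\,dv=\frac{se^{-s}}{s+\gamma}.$$
Hence
$$\frac{f(y)}{yf'(y)}\le\frac1\gamma+\frac{e^s-1}s\Big(1+\frac s\gamma\Big)\le\frac1\gamma+\frac54\big(1+(e-2)s\big)\le\frac1\gamma+\frac54+s\le\frac94 .\qquad∎$$

**Remark 1.** The upper bound in (12) has absolute constants for all marks, but $C$ must depend on the mark law. Let $Z=n$ with probability $1/n$, and $Z=0$ otherwise. Let $X$ be uniform on $(1,2)$. For $z\ge1/n$, equation (2) gives $\beta_{b(1/n)}(z)\le\log(2nz)$, so $\Theta(1/n)\to\infty$. However, $T_E>2$ requires a second generation, so $\mathbb P(T_E>2)\le f(f(1))<f(1/n)$.

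The mean of $T_E$ admits a simpler description, with absolute constants for every mark law. Let $H$ be the number of generations after the ancestor, and put $I=\int_0^1f'(y)\,dy/\kappa(y)$.

**Proposition 8** (Mean extinction time). *Under H1 and H2, we have $I\le\mathbb E[H]\le2+2I$ and*
$$\max\big\{\mathbb E[D],\ \mathbb E[H]\,\mathbb E[X]\big\}\ \le\ \mathbb E[T_E]\ \le\ 2\,\mathbb E[D]+2\,\mathbb E[H]\,\mathbb E[X].\tag{14}$$
*In particular, $\mathbb E[T_E]<\infty$ if and only if*
$$\int_0^1\Big(b(y)+\frac1{\kappa(y)}\Big)dy<\infty .\tag{15}$$

*Proof.* For the lower bound in (14), note that $T_E\ge D$, and sum the delays along a longest line of descent chosen from the tree alone.

For the upper bound, let $H_t$ be the largest number of delays exceeding $t$ on one line of descent. Writing each delay as $x=\int_0^\infty\mathbf 1_{\{x>t\}}dt$ shows that
$$T_E\le\int_0^\infty H_t\,dt .$$
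Fix $t$ with $p=\overline G(t)>0$, and let $r_k=\mathbb P(H_t>k)$ for $k\ge-1$. The function $\tilde\kappa=\kappa\circ f^{-1}$ is increasing on $(0,f(1)]$, and $I=\int_0^{f(1)}dv/\tilde\kappa(v)$. Equation (6) for Bernoulli delays reads $r_k=f(pr_{k-1}+(1-p)r_k)$, that is,
$$r_k\,\tilde\kappa(r_k)=p\,(r_{k-1}-r_k),\qquad k\ge0 .\tag{16}$$

Let $k\ge1$. If $r_{k-1}\ge2r_k$, then $r_k\le r_{k-1}-r_k$. Otherwise, (16) gives
$$r_k\le p\int_{r_k}^{r_{k-1}}\frac{dv}{\tilde\kappa(v/2)} .$$
Summing over $k$, we obtain
$$\mathbb E[H_t]\le2r_0+2pI=2\,\mathbb P(D>t)+2I\,\overline G(t).\tag{17}$$
For $t=0$ we have $p=1$ and $H_0=H$, so $\mathbb E[H]\le2+2I$. In this case $r_0=f(1)$, and (16) also gives $r_k\ge\int_{r_k}^{r_{k-1}}dv/\tilde\kappa(v)$ for $k\ge1$. Hence $\mathbb E[H]\ge I$. Integrating (17) over $t$ now proves (14).

The criterion (15) follows from (14) and Lemma 4, because $0<f'(1)\le f'\le1$ on $[0,1]$ and $\mathbb E[D]\ge f(1)\mathbb E[X]$. ∎

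**Remark 2.** The analogue of (14) for quantiles is false uniformly in $g$, even if constant factors are allowed in both time and probability. Take $Z\equiv1$. Let $X$ be uniform on $(1,2)$ with probability $p$, and uniform on $(0,p)$ otherwise. Then $D\le2$ and $\mathbb E[X]\le2p$. By Kolmogorov's estimate $\mathbb P(H>n)\sim2/n$ (see [3]), the upper $p$-quantile of $D+H\,\mathbb E[X]$ stays bounded as $p\to0$.

On the other hand, $\tilde\kappa(v)=-v^{-1}\log(1-v)-1\le v$ on $(0,1-e^{-1}]$. So (16), with $t=1$, gives $(1+r_k/p)^2\ge1+r_{k-1}/p$, and therefore $1+r_k/p\ge p^{-2^{-k-1}}$. Since $\mathbb P(T_E>k)\ge r_k$,
$$\frac1p\,\mathbb P\Big(T_E>\big\lfloor\tfrac12\log_2\log\tfrac1p\big\rfloor\Big)\longrightarrow\infty .$$
Thus a critical family can survive through a cascade of long delays, which neither its longest delay nor its height accounts for. Repeated squaring also underlies Bramson's iterated logarithm for the minimum of a branching random walk [5].

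We return to the simulation problem. Define
$$B(a)=\int_0^1(\Theta(y)-a)^+f'(y)\,dy,\qquad\hat a(\delta)=\inf\{a\ge0:\ 2\nu B(a)\le|\log(1-\delta)|\}.$$
These quantities require only one-dimensional integrals and roots of monotone equations. No convolution power of $g$ appears.

**Proposition 9** (Burn-in). *Under H1 and H2, for all $a\ge0$ and $\delta\in(0,1)$,*
$$e^{-2\nu B(a)}\le\mathbb P(A_a)\le e^{-\nu B(Ca)/C},\qquad\qquad a^*(\delta)\le\hat a(\delta)\le C\,a^*\Big(\frac\delta{2C}\Big).$$

*Proof.* We have $\mathbb E[(T_E-a)^+]=\int_0^\infty(\tau(u)-a)^+du$, and $\tau(u)=0$ for $u\ge f(1)$. Since $\tau$ has at most countably many discontinuities, (13) gives $\Theta(y)\le C\tau(f(y))$ for almost every $y$. The substitutions $u=f(y)$ and $u=2f(y)$ yield
$$C^{-1}B(Ca)\le\mathbb E[(T_E-a)^+]\le2B(a).$$
With Lemma 1, this proves the bounds on $\mathbb P(A_a)$, and hence $a^*\le\hat a$.

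If $\mathbb P(A_a)\ge1-\delta/(2C)$, then $e^{-2\nu B(Ca)}\ge\mathbb P(A_a)^{2C}\ge1-\delta$. Thus $\hat a(\delta)\le Ca$. ∎

To study the approach to criticality, write from now on
$$Z=\bar hZ_1,\qquad\varepsilon=1-\bar h,$$
where the law of $Z_1$ is fixed and $\mathbb E[Z_1]=1$. The burn-in need not diverge as $\varepsilon\to0$.

**Proposition 10.** *Fix $\nu$, $\delta$, $g$ and the law of $Z_1$. Then $a^*(\delta)$ remains bounded as $\bar h\uparrow1$ if and only if (15) holds for $\bar h=1$.*

*Proof.* Attach independent uniform variables to the edges of a critical family. Keeping the individuals joined to the ancestor by edges with variables below $\bar h$ gives a family with branching ratio $\bar h$. The critical family is finite, so the extinction times increase to the critical one as $\bar h\uparrow1$. By monotone convergence, so do the quantities $\mathbb E[(T_E-a)^+]$.

By Proposition 8, the critical value of $\mathbb E[(T_E-a)^+]$ tends to $0$ as $a\to\infty$ if (15) holds, and is infinite for every $a$ otherwise. Lemma 1 concludes the proof. ∎

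For the Omori law there is a closed form, which we prove in Section 4. The scale parameter of that law is taken as the unit of time.

**Proposition 11** (Omori law). *Let $\overline G(t)=(1+t)^{-\alpha}$ with $\alpha>1$, and let $\mathbb E[Z_1^2]<\infty$. Put $\eta=|\log(1-\delta)|/\nu$. There is $\eta_0>0$ such that, for all $\bar h\in[\frac12,1)$ and $\eta\le\eta_0$,*
$$a^*(\delta)\asymp\frac1\varepsilon\log\frac1\eta+\Big(\frac1{\varepsilon\eta}\Big)^{1/(\alpha-1)} .\tag{18}$$
*The number $\eta_0$ and the constants implicit in $\asymp$ depend only on $\alpha$ and the law of $Z_1$.*

**Remark 3.** For fixed small $\eta$, the shortest burn-in has order $\varepsilon^{-\max\{1,\,1/(\alpha-1)\}}$. The burn-in of [1, Proposition 8], with the free parameter chosen as recommended there, has order $\varepsilon^{-(2\alpha+3)/(\alpha-1)}$. For $\alpha=2$, these orders are $\varepsilon^{-1}$ and $\varepsilon^{-7}$.

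## 4 An application to aftershock sequences

The cascade of Remark 2 uses an abrupt drop in the tail of $X$. When the hazard rate is at most $A/t$ there is no such drop, and (3) simplifies. This condition holds for all Pareto and Burr laws.

**Lemma 12.** *Suppose that $t^A\,\overline G(t)$ is nondecreasing for some $A>0$. Put*
$$\mu(y)=\mathbb E[X\wedge b(y)],\qquad K(y)=\int_y^1\frac{dz}{z\,\kappa(z)} .$$
*Then, for all $y\in(0,1)$,*
$$b(y)+4\mu(y)K(y)\ \le\ \Theta(y)\ \le\ 9\,b(y)+8e^A\mu(y)K(y).$$

*Proof.* Fix $z\in[y,1]$, and write $b=b(y)$, $\mu=\mu(y)$ and $\beta=\beta_b(z)$. Equation (2) reads
$$\kappa(z)=\int_0^b\beta e^{\beta t}\,\overline G(t)\,dt .$$
Hence $\kappa(z)\ge\beta\mu$, which gives the lower bound.

The function $e^{\beta t}t^{-A}$ increases where $\beta t\ge A$. Therefore, on $[0,b]$,
$$e^{\beta t}\,\overline G(t)\le e^A\,\overline G(t)+e^{\beta b}\,\overline G(b).$$
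Since $ve^v\le\frac12(e^{2v}-1)$ for $v\ge0$, it follows that
$$\kappa(z)\le e^A\beta\mu+\tfrac12(e^{2\beta b}-1)\,\pi(y).$$
One of the two terms on the right is at least $\kappa(z)/2$. By Lemma 2, $1+\kappa(z)/\pi(y)\ge1/f(y)\ge1/y$. So in either case
$$\frac1\beta\le\frac{2e^A\mu}{\kappa(z)}+\frac{2b}{\log(1/y)} .$$
Integrating against $dz/z$ over $[y,1]$ gives the upper bound. ∎

We consider two kinds of marks. Either $\mathbb E[Z_1^2]<\infty$, and then we set $\gamma=2$, or $Z_1$ is Pareto with index $\gamma\in(1,2)$. Define
$$\tau_1(u)=\frac1\varepsilon\log\big(1+\varepsilon u^{1-\gamma}\big),\qquad\tau_2(u)=(\varepsilon u+u^\gamma)^{-1/\alpha},$$
with $\tau_1(u)=u^{1-\gamma}$ when $\varepsilon=0$. In the next two proofs, all constants depend only on $\alpha$ and the law of $Z_1$.

**Proposition 13** (Duration of an aftershock sequence). *Let $\overline G(t)=(1+t)^{-\alpha}$ with $\alpha>0$, and let the marks be of one of these two kinds. There is $u_0\in(0,1)$ such that, for all $\bar h\in[\frac12,1]$ and $u\le u_0$,*
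$$\tau(u)\asymp\begin{cases}\tau_2(u)+\tau_1(u),&\alpha>1,\\ \tau_2(u)+\tau_1(u)\log\tau_2(u),&\alpha=1,\\ \tau_2(u),&\alpha<1.\end{cases}\tag{19}$$

*Proof.* We have $1-f(y)/y=\varepsilon+\bar h\,\omega(\bar hy)$, where
$$\omega(x)=\int_0^\infty(1-e^{-xz})\,\mathbb P(Z_1>z)\,dz .$$
For both kinds of marks, $\omega(x)/x^{\gamma-1}$ has a finite positive limit as $x\to0$. Also $f(y)/y\ge1-\mathbb E[e^{-Z_1/2}]$ on $(0,1]$. Hence, on this interval,
$$f(y)\asymp y,\qquad\kappa(y)\asymp\varepsilon+y^{\gamma-1},\qquad\pi(y)\asymp\varepsilon y+y^\gamma .\tag{20}$$
Integration gives $K(y)\asymp\tau_1(y)-\tau_1(1)$. Since $\tau_1(1)\le1$ and $\mu\le b$, Lemma 12 with $A=\alpha$ gives
$$\Theta\asymp b+\mu K\asymp b+\mu\tau_1 .$$

For $y$ below a constant, $b(y)=\pi(y)^{-1/\alpha}-1$ is at least $1$ and is comparable to $\tau_2(y)$. Then $\mu\asymp1$ if $\alpha>1$, and $\mu\asymp\log\tau_2$ if $\alpha=1$. If $\alpha<1$, then $\mu\le(1+b)\pi/(1-\alpha)$, while
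$$\pi(y)K(y)\le\frac{f(y)}{1-f(y)}\log\frac1y\le e\,y\log\frac1y\le1 .$$
So in this case $\mu K$ is at most a constant times $b$.

Thus, for small $y$, $\Theta(y)$ is comparable to the right side of (19) at $u=y$. That expression changes by a bounded factor when a small $u$ is multiplied by a constant. By Lemma 7, $C\le1+8/\mathbb E[Z_1e^{-Z_1}]$. The result now follows from (13) and $f(y)\asymp y$. ∎

*Proof of Proposition 11.* Here $\gamma=2$. By Lemma 1, $a^*(\delta)$ is the least $a\ge0$ with $\mathbb E[(T_E-a)^+]\le\eta$. By (19),
$$c_1(\tau_1+\tau_2)\le\tau\le c_2(\tau_1+\tau_2)\quad\text{on }(0,u_0].$$
After enlarging $c_2$, the upper bound holds for all $u>0$. Indeed, $\tau$ is nonincreasing and vanishes on $[1,\infty)$, while $\tau_2\ge2^{-1/\alpha}$ on $(0,1]$.

*Upper bound.* The inverse function of $\tau_1$ is $\varepsilon/(e^{\varepsilon t}-1)$, and that of $\tau_2$ is at most $t^{-\alpha}/\varepsilon$. Integrating them over $t>a$ gives
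$$\mathbb E[(T_E-2c_2a)^+]\le c_2\Big[-\log(1-e^{-\varepsilon a})+\frac{a^{1-\alpha}}{(\alpha-1)\varepsilon}\Big].$$
Let $\eta\le\frac12$, and let $a$ be $L\ge1$ times the right side of (18). The bracket is then at most $\big(2^{2-L}+L^{1-\alpha}/(\alpha-1)\big)\eta$. For a large constant $L$, we conclude that $a^*(\delta)\le2c_2a$.

*Lower bound.* For every $u$ we have $\mathbb E[(T_E-\tau(u)/2)^+]\ge u\tau(u)/2$. Hence
$$u\,\tau(u)>2\eta\quad\Longrightarrow\quad a^*(\delta)\ge\tau(u)/2 .\tag{21}$$
Let $L\ge2$ be a large constant, and let $\eta\le\eta_0=\min\{u_0/L,\ L^{-2}\}$.

First take $u=L\varepsilon\eta\le\min\{u_0,\varepsilon\}$. Then $u\tau(u)\ge c_1L\eta\log2>2\eta$. So (21) gives
$$a^*(\delta)\ge\frac{c_1}{2\varepsilon}\log\frac1{L\eta}\ge\frac{c_1}{4\varepsilon}\log\frac1\eta .$$
Let $R=(\varepsilon\eta)^{-1/(\alpha-1)}$. If $R\le1/\varepsilon$, the first term of (18) dominates and we are done.

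Otherwise take $u=L\eta/R\le L\varepsilon\eta$. Since $u\le\varepsilon$ and $\varepsilon u=LR^{-\alpha}$, we have $\tau_2(u)\ge(2L)^{-1/\alpha}R$. Thus $u\tau(u)\ge c_12^{-1/\alpha}L^{1-1/\alpha}\eta>2\eta$. Now (21) gives $a^*(\delta)\ge\frac12c_1(2L)^{-1/\alpha}R$. ∎

**Remark 4.** The estimates (20) do not involve $g$, so they make Propositions 8 and 10 explicit for every delay density. In the unmarked case, for $\frac12\le\bar h<1$ and with absolute constants,
$$\mathbb E[T_E]\asymp\mathbb E[X]\log\frac1\varepsilon+\int_0^\infty\min\Big\{\frac{\overline G(t)}\varepsilon,\ \sqrt{\overline G(t)}\Big\}\,dt .$$
For marks of finite variance, $a^*(\delta)$ is always unbounded as $\bar h\uparrow1$. For Pareto marks of index $\gamma\in(1,2)$, it remains bounded if and only if
$$\int_0^\infty\overline G(t)^{1/\gamma}\,dt<\infty .$$
For the Omori law this means $\alpha>\gamma$, which is the range of finite mean lifetime found in [17].
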